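\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\intercal}
\newcommand{\Alg}{\mathsf{A}}
\newcommand{\Cc}{\mathscr{C}}
\newcommand{\Dc}{\mathscr{D}}
\newcommand{\Fc}{\mathscr{F}}
\newcommand{\Gc}{\mathscr{G}}
\newcommand{\Xc}{\mathscr{X}}
\newcommand{\Yc}{\mathscr{Y}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\supf}{\sup_{f\in\Fc}}

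\title{One sample for infinitely many response functions:\\
optimal risk bounds for an arbitrary learning algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A family of response functions is to be learnt from their values at one random sample of inputs. A given regression algorithm has a certain median risk on each response taken alone, but any particular sample may be a bad one for many of the responses. We show that every algorithm can be modified so that one sample serves them all. With $(1+\epsilon)n$ inputs in place of $n$, the modified algorithm attains the median risk of the original one, up to an additive term of order $v(\log n)^2/n$, simultaneously for all responses in a Vapnik--Chervonenkis class of dimension $v$. Nothing is assumed about the algorithm, and the class need not be known. The responses are bounded and recorded with polynomial precision, and the inputs either have a bounded density or can be sampled without their responses. We prove that the additive term is optimal, squared logarithm included, and that the quasi-polynomial number of calls to the original algorithm is unavoidable. As an application, control variates built by any regression method accelerate Monte Carlo integration uniformly over the class.
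\end{abstract}

\section{Introduction}

\paragraph{Context.}
One run of an expensive simulator often returns many outputs: a quantity for each value of a design parameter, say, or an exceedance indicator for each threshold. Every output is a response function of the input, and a surrogate is wanted for each of them. \citet{PPS} asked whether infinitely many surrogates can be built from a single random design without some of them being much worse than they would have been on their own. They gave a positive answer for ordinary least squares. Under conditions on the leverage function and on the residuals, the worst excess risk over a Vapnik--Chervonenkis (VC) class of responses is within a factor $\log n$ of the rate for a single response.

Their proof rests on the closed form of the least squares estimator. The question itself applies just as well to Gaussian processes with fitted kernels, to tree ensembles and to neural networks, for which there is no such formula. We answer it for all algorithms at once.

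\paragraph{Framework.}
Let $\Fc$ be a class of responses $f:\Xc\to[0,1]$ and let $P$ be the distribution of the input. The risk of a surrogate $g$ for $f$ is $L_f(g)=\int (f-g)^2\,\diff P$. A \emph{learner} $\Alg$ is any rule that turns $n$ labelled inputs into a surrogate. Write $R_n(f)$ for its median risk when it is trained on $n$ independent inputs labelled by $f$.

For each $f$, at least half of the samples are thus good ones. But the good samples for different responses may have nothing in common. The standard remedy is to train on several independent samples and to select by validation. It takes a number of samples of order $\log|\Fc|$ to make every response see a good one, and for a VC-class of dimension $v$ the effective value of $\log|\Fc|$ is $v\log n$. The cost of the experiment is multiplied by that factor.

\paragraph{Learning several models with one algorithm.}
Our main result, Theorem~\ref{thm:main}, replaces the factor $v\log n$ by $1+\epsilon$. From $\Alg$ we construct an algorithm that uses about $(1+\epsilon)n$ evaluations, at inputs common to all responses, and returns surrogates $\hat f$ such that, with probability at least $1-\delta$,
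\begin{equation}
\label{eq:intro}
	\forall f\in\Fc,\qquad
	L_f(\hat f)\le R_n(f)+C\,\frac{\{v\log n+\log(1/\delta)\}\log n}{\epsilon^{3}\,n}.
\end{equation}
Three features of this bound deserve mention. First, the learner is a black box: it need not be linear, stable or even consistent. Second, each response is compared with its own median risk under the actual distribution $P$, so whatever adaptivity the learner has is retained. Third, the constant in front of $R_n(f)$ is one, so excess risk bounds are inherited too. For any error rate slower than $(\log n)^2/n$, uniformity over the responses is therefore free to first order, both in accuracy and in the number of evaluations.

\paragraph{The price of uniformity.}
If the class $\Fc$ were known, empirical risk minimization over $\Fc$ would give a remainder of order $v(\log n)/n$. One might thus suspect the second logarithm in \eqref{eq:intro} to be an artefact. Theorem~\ref{thm:lower} shows that it is not. The order $v(\log n)^2/n$ is optimal, even if constant factors are conceded in the sample size and in front of $R_n(f)$.

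The result is a statistical one, and the construction is not a practical algorithm. Unlike least squares, it does not apply the same weights to all responses, and it calls the learner $\exp\{O(v\log^2 n)\}$ times per response. The second part of Theorem~\ref{thm:lower} shows that no black-box method treating the responses one at a time can do with essentially fewer calls.

\paragraph{Related results.}
Repetition followed by validation is classical \citep{HKLW}. For a single response, additive costs for high confidence have been obtained by \citet{ACSZ} and \citet{DKY}. These reductions start from a leave-one-out guarantee that holds on every admissible sample, and they preserve that worst-case guarantee. They do not apply to a learner known to work only under the distribution at hand. We are not aware of an earlier bound that is uniform over a class of responses for a general learner.

Several ingredients of the proof are borrowed. Running a learner on unlabelled inputs with guessed labels is the device of \citet{HKLM}, who try all labellings of a whole sample. Here only about $v\log n$ labels can be guessed. That so few suffice follows from a reverse hypercontractive inequality in the sense of \citet{Borell} and \citet{MOS}, with an exponent that is logarithmic rather than linear in the resampling probability. The inputs are arranged on cycles as in the averaging argument of \citet{Katona}. The final selection is the $Q$-aggregation of \citet{DRZ} and \citet{LR}, and we use the symmetrization of \citet{VC}.

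\paragraph{Application to Monte Carlo integration.}
A surrogate with a known integral is a control variate. \citet{PPS} showed that the acceleration due to least squares control variates holds uniformly over a VC-class of integrands. Theorem~\ref{thm:MC} gives such a bound for control variates obtained from any learner.

\paragraph{Paper outline.}
Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:thm} states the main theorem and the matching lower bounds. Section~\ref{sec:proof} describes the algorithm and the plan of the proof, and Section~\ref{sec:MC} treats Monte Carlo integration. The appendices contain the full proofs.

\section{Learning multiple response functions with a given algorithm}
\label{sec:setup}

\paragraph{Learners.}
Let $(\Xc,\mathscr{A},P)$ be a probability space and let $\Fc$ be a class of measurable functions $f:\Xc\to[0,1]$. Any uniformly bounded class can be rescaled to this range. A learner for sample size $n\ge2$ is a jointly measurable map that assigns to each $S\in(\Xc\times[0,1])^n$ a function $\Alg(S):\Xc\to[0,1]$. Clipping a surrogate to $[0,1]$ can only lower its risk, so the range is no restriction. Randomized learners are covered by attaching an independent seed to each input.

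\paragraph{Precision of the responses.}
One exact real number can encode a whole function, and an arbitrary learner could exploit this. We therefore record the responses on the grid $\Yc=\{0,1/M,\dots,1\}$, for an integer $M\ge n$, by unbiased rounding:
\[
	\tilde f(x,u)=\lfloor Mf(x)+u\rfloor/M,\qquad x\in\Xc,\ u\in[0,1).
\]
If $U$ is uniform on $[0,1)$, then $\expec[\tilde f(x,U)]=f(x)$ and $|\tilde f(x,U)-f(x)|\le1/M$. Responses with values in $\Yc$, such as indicators, are left unchanged. Our bounds involve $M$ only through $\log M$.

Let $Q_f$ be the law of $(X,\tilde f(X,U))$, where $X\sim P$ is independent of $U$. The benchmark for the response $f$ is a quantile of the risk of the learner:
\[
	R_n(f,\pi)=\min\bigl\{t\ge0:\ Q_f^n\{S: L_f(\Alg(S))\le t\}\ge\pi\bigr\},
	\qquad R_n(f)=R_n(f,1/2).
\]

\paragraph{Worst-case excess risk.}
We draw $N$ independent copies $(X_i,U_i)$ of $(X,U)$ and observe the labels $\tilde f(X_i,U_i)$ for every $f\in\Fc$. The surrogate $\hat f$ is computed from the inputs and from the labels of $f$. The inputs, the variables $U_i$ and all other random choices are the same for all responses. The quantity to be controlled is
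\[
	\supf\bigl\{L_f(\hat f)-R_n(f)\bigr\},
\]
with $N$ as close to $n$ as possible.

\section{Optimal rate of the worst-case excess risk}
\label{sec:thm}

\subsection{Notation}

We write $P(g)=\int g\,\diff P$ and $[l]=\{1,\dots,l\}$. The letter $C$ stands for universal constants. Besides $M$, the construction has two integer parameters $r,\kappa\in[n]$. The first one sets the number of evaluations:
\begin{equation}
\label{eq:N}
	b=\lceil n/r\rceil,\qquad N=(r+2)\,b\le(1+2/r)\,n+r+2 .
\end{equation}
Note that $n\le N\le 6n$, and that $N=3n$ if $r=1$. The second one, $\kappa$, is the largest complexity for which the algorithm is prepared.

\subsection{Conditions}

\begin{condition}
\label{cond:P}
At least one of the following holds:
\begin{enumerate}[(a)]
\item $P\le M\nu$ for a known probability measure $\nu$ from which we can simulate;
\item $8\kappa n$ further independent inputs from $P$ are available, without their responses.
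\end{enumerate}
\end{condition}

In computer experiments $P$ is known, and (a) holds with $\nu=P$. Case (a) also covers an unknown distribution on the unit cube with density at most $M$, and it requires no additional data. Case (b) puts no restriction on $P$.

\begin{condition}
\label{cond:VC}
The class $\Fc$ is at most countable, and there are $v\ge1$ and $B\ge1$ such that, for every probability measure $Q$ on $\Xc$ and every $0<\eta<1$, it can be covered by at most $(B/\eta)^v$ open balls of radius $\eta$ in $L^2(Q)$.
\end{condition}

This is the VC condition of \citet{PPS} with envelope $1$. Countability only serves to make suprema measurable. By \citet{Haussler}, a class of indicators of VC dimension at most $v$ satisfies the covering bound with exponent $2v$ and a universal $B$.

\subsection{Main result}

For $\delta\in(0,1)$, define the complexity
\begin{equation}
\label{eq:k}
	k=\bigl\lceil 15\,v\log_2(BM)+\log_2(20/\delta)\bigr\rceil .
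\end{equation}

\begin{theorem}[One sample serves all responses]
\label{thm:main}
Let $\Alg$ be any learner, and let $\hat f$ be the output of the algorithm of Section~\ref{sec:proof}. This algorithm uses $N$ evaluations and at most $M^{133r^2\kappa}$ calls to $\Alg$ per response, and it does not depend on $\Fc$, $v$, $B$ or $\delta$. If Conditions~\ref{cond:P} and~\ref{cond:VC} hold and $k\le\kappa$, then, with probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
	\forall f\in\Fc,\qquad L_f(\hat f)\le R_n(f)+C\,r^3\,\frac{k\log M}{n}.
\end{equation}
Under Condition~\ref{cond:P}(a), the median $R_n(f)$ can be replaced by the mean risk of $\Alg$, or by the lower quantile $R_n(f,\rme^{-k})$.
\end{theorem}

The bound is trivial when $k>n$, so the choice $\kappa=n$ works for all classes and all confidence levels. With $M$ polynomial in $n$, $B$ fixed and $r$ of order $1/\epsilon$, we obtain \eqref{eq:intro}. The last assertion says that the modified algorithm does as well, on all responses and with high probability, as the original one does on an exceptionally lucky sample.

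\begin{corollary}[Uniformity is free to first order]
\label{cor:free}
Consider any sequence of learners, indexed by $n$. Suppose that Conditions~\ref{cond:P} and~\ref{cond:VC} hold with $(v,B)$ fixed, $\log M=O(\log n)$ and $\kappa/\log n\to\infty$. If $na_n/(\log n)^2\to\infty$, then $r$ can be chosen in such a way that
\[
	N/n\to1\qquad\text{and}\qquad
	\supf\bigl\{L_f(\hat f)-R_n(f)\bigr\}_+=o_{\pr}(a_n),\qquad n\to\infty .
\]
\end{corollary}

To compare with \citet{PPS}, let $h:\Xc\to\reals^d$ be a feature map with invertible Gram matrix $G=P(hh^\T)$ and leverage function $q=h^\T G^{-1}h$. Let $\eps_f$ be the residual of the $L^2(P)$ projection of $f$ on the features.

\begin{corollary}[Least squares as the learner]
\label{cor:ols}
Let $\Alg$ be ordinary least squares on $h$, clipped to $[0,1]$, and suppose that $8\|q\|_\infty\log(4d)\le n$. Then $R_n(f)\le P(\eps_f^2)+16\{P(q\eps_f^2)+1\}/n$. Hence, under the conditions of Theorem~\ref{thm:main} and with $r=1$, with probability at least $1-\delta$,
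\[
	\forall f\in\Fc,\qquad
	L_f(\hat f)-P(\eps_f^2)\le \frac{16\,P(q\eps_f^2)}{n}+C\,\frac{k\log M}{n}.
\]
\end{corollary}

For unmodified least squares, Corollary~1 of \citet{PPS} gives the rate $n^{-1}(\log n)\supf P(q\eps_f^2)$, under conditions on the supremum norms of the residuals. For the modified estimator, the logarithms are additive and those conditions are absent. Their bound remains the better one when the residuals are very small.

\subsection{Lower bounds}

A \emph{procedure} is any randomized rule that knows $P$, observes the responses at $N$ common independent inputs from $P$, and returns a surrogate for each response. It has no other access to $\Fc$.

\begin{theorem}[The price of uniformity]
\label{thm:lower}
For every integer $\Gamma\ge1$ there is $c\in(0,1/2)$ such that, for all integers $n$ and $v$ with $1\le v\le cn$ and for $N=\Gamma n$, there is a finite probability space $(\Xc,P)$ with the following two properties.
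\begin{enumerate}[(i)]
\item There is a learner $\Alg$ such that, for every procedure, even one that knows $\Alg$ and pools the labels of all responses, some class $\Fc$ of indicators of VC dimension at most $v$ satisfies
\[
	\pr\Bigl[\supf\bigl\{L_f(\hat f)-\Gamma R_n(f)\bigr\}\ge c\,\frac{v\log^2(n/v)}{n}\Bigr]\ge\frac14 .
\]
\item Consider a procedure that computes each $\hat f$ from the labels of $f$ alone, and that has access to the learner only through at most $\exp\{c\,v\log^2(n/v)\}$ calls on training samples of its choice. Then some learner and some class $\Fc$ of indicators of VC dimension at most $v$ satisfy
\[
	\pr\Bigl[\supf\bigl\{L_f(\hat f)-\Gamma R_n(f)\bigr\}\ge\frac1{128}\Bigr]\ge\frac14 .
\]
\end{enumerate}
\end{theorem}

Take $M=n$ and $\kappa=k$ in Theorem~\ref{thm:main}, with $r$ and $\delta<1/4$ fixed. For $v\le\sqrt n$, both the remainder in \eqref{eq:main} and the logarithm of the number of calls are then of optimal order. We do not claim that the dependence on $r$ is optimal.

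Part (i) also shows that, for indicators, a finite VC dimension is necessary. A class of infinite dimension shatters a copy of every finite space. Taking $v=\lfloor cn\rfloor$, we find for each large $n$ a distribution and a learner for which no algorithm that sees only the labels of the response at hand can make the remainder small. Neither Condition~\ref{cond:P} nor the rounding can be dropped either; see the end of Appendix~\ref{app:lower}.

\section{Construction and sketch of proof of Theorem~\ref{thm:main}}
\label{sec:proof}

A sample may be bad because it contains misleading points, or because it lacks points that the learner needs. Subsampling helps only in the first case. In the second case we have to invent points and guess their labels. Each guess enlarges the list of surrogates to be validated by a polynomial factor, so the guesses must be few.

\paragraph{Pseudo-samples.}
Set aside $b$ of the $N$ labelled inputs for validation. Split the other ones, the \emph{training data}, into $b$ blocks of size $r+1$. Put $m=2r+1$ and view each block as a cycle $\Z_m$, with the labelled inputs at positions $r,\dots,2r$. The \emph{arc} starting at $s\in\Z_m$ is the sequence of positions $s,s+1,\dots,s+r-1$. The arcs starting at $r$ and at $r+1$ are fully labelled. Under Condition~\ref{cond:P}(b), arrange the unlabelled inputs into $4\kappa$ \emph{auxiliary samples} of size $br\le 2n$. A pseudo-sample is drawn as follows.
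\begin{enumerate}
\item Fill the positions $0,\dots,r-1$ of all blocks with unlabelled inputs. In case (a), use independent draws from $\nu$. In case (b), use one of the auxiliary samples, chosen uniformly.
\item Treat the blocks independently. With probability $b/(b+1)$, take one of the two fully labelled arcs at random, with its labels. With probability $1/(b+1)$, take the inputs of a uniformly chosen arc and give them independent labels, uniform on $\Yc$.
\item Concatenate the $b$ arcs and keep the first $n$ pairs.
\end{enumerate}
None of the random choices involves the observed labels. One draw thus defines a pseudo-sample $S^*(z)$ for every vector $z\in\Yc^{(r+1)b}$ of training labels.

\paragraph{Candidates.}
Make independent draws $S_1^*,S_2^*,\dots$, and put $J_l=lM^{120r^2l}$. Suppose that the label vector $y\in\Yc^N$ is observed. A \emph{candidate} is a surrogate $g=\Alg(S_j^*(z))$, indexed by the pair $(j,z)$. Its \emph{level} $l(g)$ is the smallest integer $l\ge1$ such that $j\le J_l$ and $z$ differs from the training part of $y$ in at most $l$ places. We keep the candidates of level at most $\kappa$.

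\paragraph{Aggregation.}
Let $\hat L(g)$ be the mean squared error of $g$ on the $b$ validation points, with the labels from $y$. For a probability vector $\theta$ on the candidates, write $g_\theta=\sum_g\theta_g\,g$ and
\begin{equation}
\label{eq:Psi}
	\Psi(\theta)=\tfrac12\hat L(g_\theta)+\sum_g\theta_g\bigl\{\tfrac12\hat L(g)+\lambda\,l(g)\bigr\},
	\qquad \lambda=\frac{20000\,r^2\log M}{b}.
\end{equation}
The output is $\hat g_y=g_{\hat\theta}$, where $\hat\theta$ is the minimizer of the convex function $\Psi$ with the smallest Euclidean norm. The surrogate for $f$ is $\hat f=\hat g_y$ with $y=(\tilde f(X_i,U_i))_{i\le N}$.

\paragraph{Plan of the proof.}
The starting point is an inequality on the finite group $\Z_m^b$. Write $\avg{g}$ for the average of a function $g$ on this group. For $0<\rho<1$, put
\[
	\psi(s)=\tfrac12\ind\{s\in\{r,r+1\}\}+\rho,\qquad
	Kg(x)=\sum_{s\in\Z_m^b}g(x+s)\prod_{i=1}^b\psi(s_i).
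\]

\begin{lemma}
\label{lem:rhc}
Let $a=2/[m\{m+\log(1/\rho)\}]$. Every $g:\Z_m^b\to[0,\infty)$ that is not identically zero satisfies
$\avg{(Kg)^{-a}}\,\avg{g^a}\le1$.
\end{lemma}

For the operator that merely resamples each coordinate with probability $\rho$, the corresponding inequality of \citet{MOS} has an exponent $a$ of order $\rho$. That would be useless here, since $\rho$ is smaller than $1/n$. The choice between two labelled arcs costs one spare evaluation per block, and it raises the exponent to the order $1/\log(1/\rho)$.

The lemma implies that, for nearly all data, a pseudo-sample has a fair chance of having any property that a true sample is likely to have. In the next two propositions, $Q$ is any law on $\Xc\times\Yc$ with first marginal $P$, the pairs $(X_i,Y_i)_{i\le N}$ are independent with law $Q$, and $k\in[\kappa]$ is arbitrary. We put $\pi_k=\rme^{-k}$ in case (a) and $\pi_k=1/2$ in case (b). Let $\Dc$ denote the training data together with the auxiliary samples, if any, and let $Y^{\mathrm{tr}}$ be the vector of training labels.

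\begin{proposition}[Resampling]
\label{prop:resample}
Let $\Gc\subset(\Xc\times\Yc)^n$ be measurable with $Q^n(\Gc)\ge\pi_k$. With probability at least $1-2\rme^{-k}$,
\[
	\pr\bigl(S^*(Y^{\mathrm{tr}})\in\Gc\mid\Dc\bigr)\ge M^{-120r^2k}.
\]
\end{proposition}

The candidates of level at most $k$ therefore include a good one. The logarithm of their number is of order $r^2k\log M$, which determines the cost of the aggregation.

\begin{proposition}[One response with altered labels]
\label{prop:single}
Let $L_Q(g)=\int\{y-g(x)\}^2\,\diff Q(x,y)$ and let $t$ be such that $Q^n\{S:L_Q(\Alg(S))\le t\}\ge\pi_k$. With probability at least $1-5\rme^{-k}$, every $y\in\Yc^N$ that differs from $(Y_1,\dots,Y_N)$ in at most $k$ places satisfies $L_Q(\hat g_y)\le t+2\lambda k$.
\end{proposition}

It remains to see that the labels of every response are slightly altered versions of the labels of one of a few representatives. Let $\Delta_l$ be the number of distinct vectors $(\tilde f(X_i,U_i))_{i\le l}$ as $f$ ranges over $\Fc$, for $l$ independent copies of $(X,U)$.

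\begin{lemma}
\label{lem:vc}
Under Condition~\ref{cond:VC}, we have $\expec[\Delta_{2N}]\le\rme^2(BM)^{8v}$. Moreover, $\Fc$ can be partitioned into at most $(BM)^{7v}$ cells of $L^2(P)$-diameter at most $1/(2MN)$. If a representative is fixed in each cell and $f^\circ$ is the one in the cell of $f$, then
\[
	\pr\bigl[\exists f\in\Fc:\ \#\{i\le N:\tilde f(X_i,U_i)\ne\tilde f^\circ(X_i,U_i)\}>k\bigr]\le15\,(BM)^{15v}\,2^{-k}.
\]
\end{lemma}

Theorem~\ref{thm:main} follows by applying Proposition~\ref{prop:single} to each representative.

\section{Uniform bound for Monte Carlo integration with learnt control variates}
\label{sec:MC}

\subsection{Background}

Suppose that $P$ is known and that the integrals $P(f)$ are wanted for all $f\in\Fc$. This is the situation in simulated maximum likelihood, stochastic programming and quantile estimation \citep[Section~5.1]{PPS}. For one integrand, rates faster than $n^{-1/2}$ are obtained with control variates fitted by kernel methods \citep{OGC}, by least squares \citep{PS} or by nearest neighbours \citep{LPSZ}. The uniform bound of \citet{PPS} covers least squares.

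Let $\Alg$ be any learner and construct $\hat f$ with $r=1$, $\kappa=n$ and $\nu=P$. Let $P_n'$ be the empirical distribution of $n$ further independent inputs, and put
\[
	\hat\alpha_f=P(\hat f)+P_n'(f-\hat f).
\]
The integral $P(\hat f)$ requires no evaluation of $f$. The estimate is unbiased and uses $4n$ evaluations, at the same inputs for all integrands.

\subsection{Uniform error bound}

\begin{theorem}[Uniform acceleration by any learner]
\label{thm:MC}
Suppose that Condition~\ref{cond:VC} holds and let $k$ be given by \eqref{eq:k}. With probability at least $1-4\delta$,
\[
	\forall f\in\Fc,\qquad
	|\hat\alpha_f-P(f)|\le C\Biggl(\sqrt{\frac{k\,R_n(f)}{n}}+\frac{k\sqrt{\log M}}{n}\Biggr).
\]
\end{theorem}

Let $M$ be polynomial in $n$. If the learner has median risk $O(n^{-\beta})$ on each response, with $0<\beta<1$ and a common constant, then the uniform integration error is $O_{\pr}(n^{-(1+\beta)/2}\sqrt{\log n})$.

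In the setting of Corollary~\ref{cor:ols} we have $R_n(f)\le3P(\eps_f^2)+16/n$. The error is then of order $\{P(\eps_f^2)(\log n)/n\}^{1/2}+(\log n)^{3/2}/n$, and $d$ may be as large as a multiple of $n/\log n$ when $\|q\|_\infty=O(d)$. For the plain least squares estimate, Theorem~3 of \citet{PPS} gives the first term, maximized over $f$, when $d\|q\|_\infty=O(n)$. That condition forces $d=O(\sqrt n)$.

\appendix

\section{Auxiliary lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:rhc}]
By continuity, we may assume that $g>0$.

\emph{One coordinate.} Let $b=1$ and scale $g$ so that $\max g=1$. Write $\max(g,\rho)=\rme^{-\phi}$. Then $\min\phi=0$ and $D:=\max\phi\le\log(1/\rho)$. Define $\phi'$, with values in $[0,D]$, by
\[
	\rme^{-\phi'(x)}=\tfrac12\bigl\{\rme^{-\phi(x+r)}+\rme^{-\phi(x+r+1)}\bigr\}.
\]
We have $g\le\rme^{-\phi}$ and $Kg(x)\ge\frac12\{g(x+r)+g(x+r+1)\}+\rho\ge\rme^{-\phi'(x)}$. Hoeffding's lemma, applied to $\phi'$ and to $-\phi$, gives
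\begin{equation}
\label{eq:hoeff}
	\log\bigl\{\avg{(Kg)^{-a}}\avg{g^a}\bigr\}
	\le\log\avg{\rme^{a\phi'}}+\log\avg{\rme^{-a\phi}}
	\le-a\avg{\phi-\phi'}+\frac{a^2D^2}{4}.
\end{equation}
The increments of $\phi$ around the cycle have absolute values that sum to at least $2D$. As $\log\cosh$ is convex and increasing on $[0,\infty)$,
\[
	\avg{\phi-\phi'}=\frac1m\sum_{x\in\Z_m}\log\cosh\frac{|\phi(x+1)-\phi(x)|}{2}\ge\log\cosh\frac Dm .
\]
From $\tanh u\ge u/(1+u)$ we get $\log\cosh u\ge u^2/(2+2u)$ for $u\ge0$. Hence $\avg{\phi-\phi'}\ge D^2/\{2m(m+D)\}\ge aD^2/4$, and the right-hand side of \eqref{eq:hoeff} is at most zero.

\emph{Induction on $b$.} Write $\|g\|_p=\avg{g^p}^{1/p}$, so that the claim reads $\|Kg\|_{-a}\ge\|g\|_a$. Split $x=(x_1,x_2)\in\Z_m\times\Z_m^{b-1}$ and $K=K_1K_2$ accordingly. Since $0<a<1$, the functional $\|\cdot\|_a$ is superadditive on nonnegative functions. Therefore
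\[
	\|Kg\|_{-a}
	=\bigl\|\,\|K_1K_2g\|_{-a,x_1}\bigr\|_{-a,x_2}
	\ge\bigl\|\,\|K_2g\|_{a,x_1}\bigr\|_{-a,x_2}
	\ge\bigl\|K_2\bigl(\|g\|_{a,x_1}\bigr)\bigr\|_{-a,x_2}
	\ge\|g\|_a,
\]
by the case $b=1$, superadditivity and the induction hypothesis, in that order.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vc}]
Recall that $N\le6M$ and $M\ge2$. Put $l=2N$ and condition on $X_1,\dots,X_l$. Cover $\Fc$ by balls of radius $1/(Ml^{3/2})$ for the empirical $L^2$-norm. At most $(BMl^{3/2})^v\le(BM)^{8v}$ balls are needed. If $f$ lies in the ball with centre $f_0$, then $|Mf(X_i)-Mf_0(X_i)|<1/l$ for all $i$. So the label $\tilde f(X_i,U_i)$ is the same for all $f$ in the ball, unless $Mf_0(X_i)+U_i$ is within $1/l$ of an integer. In that case it takes at most two values. These exceptional events are independent and have probability at most $2/l$. The expected number of label vectors per ball is thus at most $(1+2/l)^l\le\rme^2$, which proves the first claim.

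A covering by $L^2(P)$-balls of radius $1/(4MN)$ yields the partition, with at most $(4BMN)^v\le(BM)^{7v}$ cells. Fix a cell. For $f$ in this cell,
\[
	\pr\{\tilde f(X,U)\ne\tilde f^\circ(X,U)\}\le M\,P(|f-f^\circ|)\le1/(2N).
\]
Let $E$ be the event that the labels of some $f$ in the cell disagree with those of $f^\circ$ at more than $k$ indices in $[N]$. Let $E'$ be the event that some such $f$ has, in addition, no disagreement at the indices $N+1,\dots,2N$. Conditioning on the first $N$ points and choosing the first such $f$ in an enumeration of $\Fc$, we find $\pr(E')\ge\pr(E)/2$.

Now exchange the points $i$ and $N+i$ with probability $1/2$, independently for $i\in[N]$. This preserves the joint law. A given set of more than $k$ disagreements ends up entirely in the first half with probability at most $2^{-k}$. There are at most $\Delta_{2N}$ such sets, so $\pr(E')\le2^{-k}\expec[\Delta_{2N}]$. Sum over the cells and use $2\rme^2\le15$.
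\end{proof}

The last lemma serves for the lower bounds.

\begin{lemma}
\label{lem:guess}
Let $H\subset\Xc$ be a finite set of points of mass $1/(8N)$ each, carrying independent fair bits $(\omega(x))_{x\in H}$. Let $\hat g$ be computed from $N$ independent inputs, from the bits at the points visited by these inputs, and from further variables. Suppose that the bits, the inputs and these variables are mutually independent. Then
\[
	\pr\Bigl[\int_H(\hat g-\omega)^2\,\diff P<\frac{|H|}{256N}\Bigr]\le2\rme^{-|H|/16}.
\]
\end{lemma}

\begin{proof}
The number of inputs in $H$ is binomial with mean $|H|/8$. It exceeds $|H|/2$ with probability at most $\exp\{(\rme-1)|H|/8-|H|/2\}\le\rme^{-|H|/4}$. Otherwise, $u\ge|H|/2$ points are unvisited. Condition on everything except their bits. At each of them, $|\hat g-\omega|\ge1/2$ with probability at least $1/2$, independently. By Hoeffding's inequality, this happens at fewer than $u/4$ points with probability at most $\rme^{-u/8}\le\rme^{-|H|/16}$. In the remaining case, the integral is at least $(|H|/8)\cdot(1/4)/(8N)$.
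\end{proof}

\section{Proof of Proposition~\ref{prop:resample}}

We use Lemma~\ref{lem:rhc} with
\[
	\rho=\frac{1}{bm\{M(M+1)\}^r},\qquad\text{and we put}\qquad\tau=\rme^{-6k/a}.
\]
Since $bm\le6n\le M^4$ and $M(M+1)\le M^3$, we have $\log(1/\rho)\le7r\log M$. Also $m\le3r\le5r\log M$. Thus $1/a\le18r^2\log M$ and
\begin{equation}
\label{eq:tau}
	\tau\ge M^{-108r^2k}.
\end{equation}
We regard $\Gc$ as a subset of $(\Xc\times\Yc)^{br}$ that depends on the first $n$ coordinates only, and we write $S^*=S^*(Y^{\mathrm{tr}})$.

\paragraph{Step 1: Completing the cycles.}
Let $\Dc_0=(Z_{i,j}:i\in[b],\,r\le j\le2r)$ be the training data. Complete it with independent pairs $Z_{i,j}\sim Q$ for $0\le j<r$. For $s\in\Z_m^b$, let $S(s)$ be the concatenation of the labelled arcs $(Z_{i,s_i},\dots,Z_{i,s_i+r-1})$, $i\in[b]$. Put
\[
	g(s)=\ind\{S(s)\in\Gc\},\qquad
	\Phi=Kg(0)=\sum_{s}\ind\{S(s)\in\Gc\}\prod_{i=1}^b\psi(s_i).
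\]
Rotating block $i$ by $x_i$, for every $i$, preserves the law of the array and turns $g$ into $g(x+\cdot)$. As $K$ commutes with translations,
\[
	\pr\{S(0)\in\Gc,\ \Phi\le\tau\}=\expec\bigl[\avg{g\,\ind\{Kg\le\tau\}}\bigr].
\]
The average on the right is at most $\avg{g}$. If $g$ is not identically zero, it is also at most $\tau^a\avg{(Kg)^{-a}}\le\tau^a/\avg{g}$, by Lemma~\ref{lem:rhc} and because $g^a=g$. It is therefore bounded by the geometric mean of these two bounds, and
\begin{equation}
\label{eq:joint}
	\pr\{S(0)\in\Gc,\ \Phi\le\tau\}\le\tau^{a/2}=\rme^{-3k}.
\end{equation}

\paragraph{Step 2: Conditioning on the training data.}
In both cases $\pi_k\ge\rme^{-k}$. By \eqref{eq:joint} and Markov's inequality, the event
\[
	\Omega_0=\bigl\{\pr(S(0)\in\Gc,\ \Phi\le\tau\mid\Dc_0)\le\pi_k/2\bigr\}
\]
fails with probability at most $2\rme^{-2k}\le\rme^{-k}$. The sample $S(0)$ consists of the added pairs only. It is independent of $\Dc_0$ and lies in $\Gc$ with probability at least $\pi_k$. Hence
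\begin{equation}
\label{eq:helpful}
	\pr(\Phi>\tau\mid\Dc_0)\ge\pi_k/2\qquad\text{on }\Omega_0 .
\end{equation}

\paragraph{Step 3: Case (a).}
Here $\Dc=\Dc_0$. Let $\mu_{i,s}$ be the conditional law, given $\Dc_0$, of the labelled arc of block $i$ starting at $s\in\Z_m$. The blocks are conditionally independent, so
\[
	\expec[\Phi\mid\Dc_0]=\Bigl(\bigotimes_{i=1}^b\sum_{s\in\Z_m}\psi(s)\,\mu_{i,s}\Bigr)(\Gc).
\]
Let $\upsilon$ be the uniform law on $\Yc$. We have $Q\le M(M+1)\,\nu\otimes\upsilon$ and $\delta_{(x,y)}\le(M+1)\,\delta_x\otimes\upsilon$. When the algorithm takes the arc at $s$ and guesses its labels, the law of the result is thus at least $\{M(M+1)\}^{-r}\mu_{i,s}$. The conditional law of block $i$ of $S^*$ is consequently at least
\[
	\frac{b}{b+1}\cdot\frac{\mu_{i,r}+\mu_{i,r+1}}{2}+\frac{\{M(M+1)\}^{-r}}{(b+1)m}\sum_s\mu_{i,s}
	=\frac{b}{b+1}\sum_s\psi(s)\,\mu_{i,s}.
\]
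The blocks of $S^*$ are conditionally independent too, and $\{b/(b+1)\}^b\ge1/\rme$. On $\Omega_0$, we obtain from \eqref{eq:helpful} that
\[
	\pr(S^*\in\Gc\mid\Dc)\ge\rme^{-1}\expec[\Phi\mid\Dc_0]\ge\tfrac12\rme^{-k-1}\tau\ge M^{-5k}\tau .
\]

\paragraph{Step 4: Case (b).}
Give the auxiliary inputs unobserved labels, in such a way that the resulting pairs are independent with law $Q$. Let $\Phi_t$ be the value of $\Phi$ when the cycles are completed with auxiliary sample number $t\in[4\kappa]$. Given $\Dc_0$, these variables are independent copies of $\Phi$. By \eqref{eq:helpful}, the probability that $\Omega_0$ holds while $\max_t\Phi_t\le\tau$ is at most $(3/4)^{4\kappa}\le\rme^{-k}$.

Fix the data, the unobserved labels and $t$. For $s\in\Z_m^b$, consider the event that the algorithm picks auxiliary sample $t$ and the arcs starting at $s_1,\dots,s_b$, and that all labels it outputs are the true ones. Its probability is
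\[
	\frac1{4\kappa}\prod_{i=1}^b\Bigl[\frac{b}{b+1}\cdot\frac{\ind\{s_i\in\{r,r+1\}\}}{2}+\frac{(M+1)^{-r}}{(b+1)m}\Bigr]
	\ge\frac{1}{4\rme\kappa}\prod_{i=1}^b\psi(s_i).
\]
These events are disjoint for different $s$, so $\pr(S^*\in\Gc\mid\Dc)\ge\Phi_t/(4\rme\kappa)\ge M^{-5}\Phi_t$. With probability at least $1-2\rme^{-k}$, this is at least $M^{-5}\tau$ for some $t$.

In both cases, \eqref{eq:tau} completes the proof. \qed

\section{Proof of Proposition~\ref{prop:single}}

\paragraph{Step 1: A good candidate.}
Apply Proposition~\ref{prop:resample} to $\Gc=\{S:L_Q(\Alg(S))\le t\}$. When its conclusion holds, the first $J_k$ draws all miss $\Gc$ with conditional probability at most $\rme^{-k}$. So, with probability at least $1-3\rme^{-k}$, there is $j\le J_k$ such that $g_*=\Alg(S_j^*(Y^{\mathrm{tr}}))$ satisfies $L_Q(g_*)\le t$.

From now on, condition on $\Dc$ and on all draws, and assume that $g_*$ exists. The validation pairs remain independent with law $Q$. Write $Q_b$ for their empirical distribution, with the unaltered labels.

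\paragraph{Step 2: Deviations on the validation sample.}
Let $\Cc_l$ be the list of surrogates $\Alg(S_j^*(z))$ with $j\le J_l$ and with $z$ differing from $Y^{\mathrm{tr}}$ in at most $2l$ places. Since $N(M+1)\le M^6$ and $l\le M^l$,
\begin{equation}
\label{eq:count}
	|\Cc_l|\le J_l\{N(M+1)\}^{2l}\le M^{133r^2l}.
\end{equation}
Write $\bar g=g-g_*$ and $\xi(x,y)=y-g_*(x)$. For two surrogates $g_1,g_2$, put
\[
	V_{g_1,g_2}=\tfrac14(\bar g_1^2+\bar g_2^2),\qquad
	W_{g_1,g_2}=\bar g_1\bar g_2-\xi\,(\bar g_1+\bar g_2)+V_{g_1,g_2}.
\]
We drop the indices. As $|\bar g_1|,|\bar g_2|,|\xi|\le1$, we have $|W|\le2(|\bar g_1|+|\bar g_2|)$, so that $|W|\le4$ and $W^2\le32V$. The inequality $\rme^u\le1+u+u^2$, valid for $|u|\le1$, gives $Q(\rme^{-W/32})\le\exp\{-Q(W-V)/32\}$. By Markov's inequality,
\[
	\pr\{Q(W-V)>Q_b(W)+32u/b\}\le\rme^{-u},\qquad u>0 .
\]
Take $u=2\log|\Cc_l|+l\le268r^2l\log M$, for which $32u/b\le\lambda l/2$. A union bound shows that, with probability at least $1-\sum_{l\ge k}\rme^{-l}\ge1-2\rme^{-k}$,
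\begin{equation}
\label{eq:dev}
	Q(W-V)\le Q_b(W)+\lambda l/2\qquad\text{for all }k\le l\le\kappa\text{ and all }g_1,g_2\in\Cc_l .
\end{equation}

\paragraph{Step 3: Aggregation.}
Assume \eqref{eq:dev}, and let $y$ differ from the true labels in at most $k$ places. Then $g_*$ is a candidate for $y$ of level at most $k$. Let $\theta_*$ be the point mass at $g_*$, and abbreviate $\theta=\hat\theta$ and $\hat l=\sum_g\theta_g\,l(g)$.

The function $\Psi$ in \eqref{eq:Psi} is the sum of $\frac12Q_b(g_\theta^2)$ and of an affine function of $\theta$. The first-order condition at its minimizer gives $\Psi(\theta_*)\ge\Psi(\theta)+\frac12Q_b(\bar g_\theta^{\,2})$. We expand this inequality and replace the altered validation labels by the true ones, which changes the term $2Q_b(\xi\bar g_\theta)$ by at most $2k/b$. The result is
\begin{equation}
\label{eq:basic}
	\sum_{g_1,g_2}\theta_{g_1}\theta_{g_2}Q_b(W_{g_1,g_2})
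	=Q_b\Bigl(\bar g_\theta^{\,2}-2\xi\bar g_\theta+\tfrac12\sum_g\theta_g\,\bar g^2\Bigr)
	\le\lambda(k-\hat l)+\frac{2k}{b}.
\end{equation}
Any two candidates $g_1,g_2$ for $y$ belong to $\Cc_l$ with $l=\max\{l(g_1),l(g_2),k\}\le l(g_1)+l(g_2)+k$. By \eqref{eq:dev} and \eqref{eq:basic},
\begin{align*}
	L_Q(\hat g_y)-L_Q(g_*)
	&=Q(\bar g_\theta^{\,2}-2\xi\bar g_\theta)
	=\sum_{g_1,g_2}\theta_{g_1}\theta_{g_2}Q(W_{g_1,g_2}-V_{g_1,g_2})\\
	&\le\lambda(k-\hat l)+\frac{2k}{b}+\frac\lambda2(2\hat l+k)\le2\lambda k .
\end{align*}
The events in Steps~1 and~2 do not depend on $y$, and together they have probability at least $1-5\rme^{-k}$. \qed

\section{Proof of Theorem~\ref{thm:main} and of Corollaries~\ref{cor:free} and~\ref{cor:ols}}

Every candidate for the true labels belongs to $\Cc_\kappa$, so \eqref{eq:count} bounds the number of calls.

Take the partition of Lemma~\ref{lem:vc}. In each cell, choose the representative in such a way that $R_n(f^\circ,\pi_k)\le R_n(f,\pi_k)+1/n$ for all $f$ in the cell. Apply Proposition~\ref{prop:single} to each representative, with $Q=Q_{f^\circ}$ and $Y_i=\tilde f^\circ(X_i,U_i)$. Because the rounding is unbiased, $L_Q(g)-L_{f^\circ}(g)$ does not depend on $g$. The proposition thus yields $L_{f^\circ}(\hat g_y)\le R_n(f^\circ,\pi_k)+2\lambda k$ for all $y$ within $k$ changes of the labels of $f^\circ$. By Lemma~\ref{lem:vc}, the labels of every $f$ in the cell are of this kind. In view of \eqref{eq:k}, the total probability of failure is at most
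\[
	5\rme^{-k}(BM)^{7v}+15(BM)^{15v}2^{-k}\le20(BM)^{15v}2^{-k}\le\delta .
\]
On the complementary event,
\begin{equation}
\label{eq:rep}
	\forall f\in\Fc,\qquad L_{f^\circ}(\hat f)\le R_n(f,\pi_k)+2\lambda k+1/n .
\end{equation}
Moreover, $|L_f(\hat f)-L_{f^\circ}(\hat f)|\le2P(|f-f^\circ|)\le1/n$, and $\lambda\le20000\,r^3(\log M)/n$. As $R_n(f,\pi_k)\le R_n(f)$, this proves \eqref{eq:main} and its version with the lower quantile.

Finally, a random variable $L\in[0,1]$ satisfies $\pr(L\le\expec L+u)\ge u/(1+u)$ for $u>0$, by Markov's inequality. With $u=2\rme^{-k}\le2/n$, we see that $R_n(f,\rme^{-k})$ exceeds the mean risk by at most $2/n$. \qed

\paragraph{Proof of Corollary~\ref{cor:free}.}
Take $\delta=1/n$. Then $k=O(\log n)$, so $k\le\kappa$ for large $n$. Let $r\to\infty$ so slowly that $r=o(n)$ and $r^3(\log n)^2/n=o(a_n)$, and use \eqref{eq:N} and \eqref{eq:main}. \qed

\paragraph{Proof of Corollary~\ref{cor:ols}.}
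After a linear change of features, $G$ is the identity. Let $(X_i,Y_i)_{i\le n}$ be a sample from $Q_f$, let $G_n$ be its empirical Gram matrix, and put $e_i=Y_i-f(X_i)+\eps_f(X_i)$ and $\zeta=n^{-1}\sum_ih(X_i)e_i$. If $G_n$ is invertible, the unclipped fit has risk $P(\eps_f^2)+|G_n^{-1}\zeta|_2^2$. The terms of $\zeta$ are centred, and $P(q)=d\le n\le M^2$, so
\[
	n\,\expec|\zeta|_2^2\le P(q\eps_f^2)+d/M^2\le P(q\eps_f^2)+1 .
\]
The matrix Chernoff inequality \citep[Theorem~5.1.1]{Tropp} gives $\pr\{\lambda_{\min}(G_n)\le1/2\}\le d\exp\{-n/(8\|q\|_\infty)\}\le1/4$. Markov's inequality gives $|\zeta|_2^2\le4\,\expec|\zeta|_2^2$ with probability at least $3/4$. The bound on the median follows, and Theorem~\ref{thm:main} does the rest. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

A point of mass about $1/n$ can convey about $\log n$ bits through its position. Among $n^{\Theta(v)}$ responses, there is one for which the sample misses about $v\log n$ such points. The two logarithms come from there.

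\paragraph{Step 1: The space.}
Put
\[
	\gamma=\log(512\Gamma),\qquad\ell=\lfloor\tfrac13\log_2(n/v)\rfloor,\qquad w=2^\ell,\qquad p=\lfloor\ell/(8\gamma\Gamma)\rfloor .
\]
By taking $c$ small, we make $\ell$ and $p$ as large as needed below. Then $p\ell$ is at least a multiple of $\log^2(n/v)$, with a constant depending on $\Gamma$ only.

There are $v$ \emph{groups}, each made of $w$ \emph{files}, each made of $p$ \emph{records}. A record consists of $w$ \emph{address points} of mass $\gamma/n$, named by the strings in $\{0,1\}^\ell$, and of $\ell$ \emph{content points} of mass $1/(8N)$. Since $w^3\le n/v$, all these points together have mass at most $vwp\cdot2w\gamma/n\le\ell/(4w)\le1/2$. We add a set $H_0$ of $4N$ points of mass $1/(8N)$, and one point that carries the remaining mass.

Each record receives an independent uniform \emph{key} in $\{0,1\}^\ell$. The address point of that name is its \emph{key point}. The points of $H_0$ receive independent fair bits $\omega$. We bound the probabilities in the theorem on average over the keys and $\omega$. The bounds then hold for some fixed values of them.

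The responses $f_{\mathbf j}$ will be indexed by $\mathbf j\in[w]^v$, which selects the file $(i,j_i)$ in each group $i$. In both parts of the proof, they have the form $f_0+\sum_i\ind_{E_{i,j_i}}$, where $E_{i,j}$ is a subset of file $(i,j)$ and $f_0$ is a fixed indicator that vanishes on all files. Such a class has VC dimension at most $v$. Indeed, the value at a point outside all $E_{i,j}$ is constant. Two points in the same $E_{i,j}$ always have equal values, and two points in different sets of the same group never both have the value $1$.

\paragraph{Step 2: Missed files.}
Call a file \emph{missed} if none of the $N$ inputs is one of its key points. Given the keys, this has probability
\[
	p_0=(1-p\gamma/n)^N\ge\rme^{-2p\gamma\Gamma}\ge\rme^{-\ell/4}\ge w^{-1/2}.
\]
Two different files are both missed with probability $(1-2p\gamma/n)^N\le p_0^2$. By Chebyshev's inequality, a group has no missed file with probability at most $1/(wp_0)\le w^{-1/2}\le1/8$. By Markov's inequality, with probability at least $1/2$, at least $3v/4$ groups have a missed file.

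For $\mathbf j\in[w]^v$ and $I\subset[v]$ with $|I|\ge3v/4$, let $\Omega_{\mathbf j,I}$ be the event that the files $(i,j_i)$, $i\in I$, are all missed. There are at most $(2w)^v$ such events, and their union has probability at least $1/2$.

\paragraph{Step 3: Proof of (i).}
In each record of a selected file, let $f_{\mathbf j}$ equal $1$ at the key point and let its values at the content points spell the key. Let $f_{\mathbf j}=0$ elsewhere.

The learner goes through the records. If its training sample contains an address point of the record with label $1$, it takes the first one to be the key point and predicts accordingly on that record. It predicts $0$ everywhere else. This learner does not depend on the keys. A key point is absent from $n$ inputs with probability at most $\rme^{-\gamma}$. Since $\ell\ge8\gamma\Gamma$, the mean risk is at most
\[
	vp\,\rme^{-\gamma}\Bigl(\frac\gamma n+\frac{\ell}{8N}\Bigr)\le\frac{vp\ell\,\rme^{-\gamma}}{4N}.
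\]
The median is at most twice the mean, so $\Gamma R_n(f_{\mathbf j})\le vp\ell/(1024N)$.

Fix $(\mathbf j,I)$. Run the procedure on modified data, in which all labels at the address points of the files $(i,j_i)$, $i\in I$, are set to $0$. On $\Omega_{\mathbf j,I}$ the modification has no effect. The modified data depend on the keys of these files only through the content points that were visited. Lemma~\ref{lem:guess} applies to the set $H$ of content points of these files, for which $|H|\ge3vp\ell/4$. Hence
\[
	\pr\Bigl[\Omega_{\mathbf j,I}\cap\Bigl\{L_{f_{\mathbf j}}(\hat f_{\mathbf j})<\frac{3vp\ell}{1024N}\Bigr\}\Bigr]\le2\rme^{-3vp\ell/64}.
\]
For $p$ large, the sum of these bounds over all $(\mathbf j,I)$ is at most $1/4$. By Step~2, with probability at least $1/4$, some response satisfies $L_f(\hat f)-\Gamma R_n(f)\ge vp\ell/(512N)$. This proves (i).

\paragraph{Step 4: Proof of (ii).}
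Now let $f_{\mathbf j}$ equal $1$ at the key points of the selected files, $\omega$ on $H_0$, and $0$ elsewhere. Say that a training sample \emph{unlocks} if at least $vp/2$ distinct address points appear in it with label $1$, and all address points appearing with label $1$ are key points. On such a sample, the learner returns $\omega\ind_{H_0}$. On any other sample, it returns $0$.

A true sample of size $n$ misses on average at most a fraction $\rme^{-\gamma}\le1/4$ of the $vp$ key points of the response. It thus unlocks with probability at least $1/2$, and
\[
	\Gamma R_n(f_{\mathbf j})\le\Gamma vp\gamma/n\le\ell/(8w^3)\le1/128 .
\]

Fix $(\mathbf j,I)$. Run the procedure for $f_{\mathbf j}$ with the labels modified as in Step~3, and answer each of its calls by $0$. This run depends on the keys of at most $vp/4$ records, namely those of the files $(i,j_i)$ with $i\notin I$. A sample submitted during the run unlocks only if it names correctly the keys of at least $vp/4$ other records. This has probability at most $w^{-vp/4}$. On $\Omega_{\mathbf j,I}$, if no submitted sample unlocks, the run coincides with the true one. Lemma~\ref{lem:guess} applies to the modified run with $H=H_0$. If the number of calls is at most $w^{vp/8}$, we get
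\[
	\pr\bigl[\Omega_{\mathbf j,I}\cap\{L_{f_{\mathbf j}}(\hat f_{\mathbf j})<1/64\}\bigr]\le w^{-vp/8}+2\rme^{-N/4}.
\]
As $N\ge vw^3$, the sum over all $(\mathbf j,I)$ is at most $1/4$ when $p$ and $w$ are large. Since $w^{vp/8}\ge\exp\{c\,v\log^2(n/v)\}$ for $c$ small, (ii) follows from Step~2. \qed

\paragraph{Condition~\ref{cond:P} and the rounding are needed.}
Let $P$ be carried by $H_0$, by an atom of mass $1/n$ and by one more point. Let the response equal $\omega$ on $H_0$ and $0$ at the last point. Encode $\omega$ in the atom in one of two ways: in its location, if $P$ is unknown, or in the binary digits of the response at the atom, if there is no rounding. A learner that decodes the atom has median risk $0$, since $(1-1/n)^n<1/2$. But all $N$ inputs miss the atom with probability at least $4^{-N/n}$. By Lemma~\ref{lem:guess}, applied as in Step~3, every algorithm based on these inputs has, for some $\omega$, risk at least $1/64$ with probability at least $4^{-N/n}-2\rme^{-N/4}$. So \eqref{eq:main} would fail for small fixed $\delta$ and large $n$, even for a single response.

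\section{Proof of Theorem~\ref{thm:MC}}

If $k>n$ the bound is trivial, so let $k\le n$. With the representatives from the proof of Theorem~\ref{thm:main},
\[
	\hat\alpha_f-P(f)=(P_n'-P)(f^\circ-\hat f)+(P_n'-P)(f-f^\circ).
\]

The surrogate $\hat f$ depends on $f$ only through its label vector. By Lemma~\ref{lem:vc}, Markov's inequality and \eqref{eq:k}, we have $\Delta_N\le2^k$ with probability at least $1-\delta$. There are at most $2^k$ representatives, so there are then at most $4^k$ functions $\varphi=f^\circ-\hat f$. They are bounded by $1$ and independent of $P_n'$. By Bernstein's inequality, with conditional probability at least $1-2\cdot4^k\rme^{-3k}\ge1-\delta$, all of them satisfy
\[
	|(P_n'-P)(\varphi)|\le\sqrt{6k\,P(\varphi^2)/n}+2k/n .
\]
By \eqref{eq:rep}, with probability at least $1-\delta$, we have $P(\varphi^2)=L_{f^\circ}(\hat f)\le R_n(f)+Ck(\log M)/n$ for all $f$.

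For the second term, extend the $n$ new inputs to $N$ independent ones and attach uniform variables to them. Two values with the same rounding differ by at most $1/M\le1/n$. By Lemma~\ref{lem:vc}, with probability at least $1-\delta$, we thus have $P_n'(|f-f^\circ|)\le(k+1)/n$ for all $f$. Also $P(|f-f^\circ|)\le1/n$. Adding the bounds on the intersection of the four events completes the proof. \qed

\end{document}
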